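\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ut}{\operatorname{ut}}
\newcommand{\slt}{\operatorname{slt}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\diag}{\operatorname{diag}}

\title{The cost of estimating the condition numbers\\ of the LU and QR factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tight perturbation bounds for the LU and QR factorizations involve the exact condition numbers of the $n\times n$ triangular factors, which are spectral norms of matrices with $n^2$ columns. We study the cost of estimating these numbers from the factors by randomized algorithms in exact arithmetic. For the factor $R$ we determine, up to logarithmic factors, how many triangular matrix-vector products and solves are required when the factor is accessed only in this way. For $1\le\rho\le n^{1/4}$, about $\sqrt n/\rho^2$ of them are sufficient and necessary for an estimate within a factor $O(\rho)$. In particular, a constant factor is reached in $O(n^{5/2}\log n)$ operations, whereas polylogarithmically many products and solves can guarantee only a factor $n^{1/4+o(1)}$. The lower bound also holds for $L$ and $U$, and it persists after column or partial pivoting. For $L$ and $U$ we give an algorithm, which also reads the entries of one factor, that reaches a factor $O(n^{1/4})$ in $O(n^2\log n)$ operations. Finally, estimating the componentwise condition numbers of general LU factors within any prescribed factor is at least as hard as detecting a triangle in a graph.
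\end{abstract}

\section{INTRODUCTION}
Let $\R^{m\times n}$ denote the set of real $m\times n$ matrices, where $n\ge3$ throughout. A matrix $A\in\R^{n\times n}$ with nonzero leading principal minors can be written in exactly one way as
\begin{equation}
A=LU,
\end{equation}
with $L$ unit lower triangular and $U$ upper triangular. A matrix $A\in\R^{m\times n}$ of rank $n$ can be written in exactly one way as
\begin{equation}
A=QR,
\end{equation}
with $Q^TQ=I$ and $R$ upper triangular with positive diagonal. These are the LU and QR factorizations (see, e.g., \cite{Higham}).

Rigorous perturbation bounds for the factors go back to Stewart \cite{Stewart} and Barrlund \cite{Barrlund}. Chang, Paige, and Stewart \cite{CPS} and Chang and Paige \cite{CP} identified the exact absolute condition numbers of $R$, $L$, and $U$ in the Frobenius norm. We write them as $\kappa_R$, $\kappa_L$, and $\kappa_U$. The same papers bound these numbers from above by ordinary condition numbers of diagonally scaled factors, and Chang and Stehl\'e \cite{CS} obtained rigorous bounds in terms of the scaled quantities. Li and Wei \cite{LW} then proved rigorous bounds with the exact numbers:
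\begin{align}
&\|\Delta L\|_F\le2\kappa_L\|\Delta A\|_F,\quad \|\Delta U\|_F\le2\kappa_U\|\Delta A\|_F
&&\text{if }\ \kappa_L\kappa_U\|\Delta A\|_F<\tfrac14,\label{lwlu}\\
&\|\Delta R\|_F\le(1+2\kappa_R)\|\Delta A\|_F
&&\text{if }\ \kappa_H(1+2\kappa_R)\|\Delta A\|_F<\tfrac12.\label{lwqr}
\end{align}
Here $\kappa_H$ is a fourth constant of the same kind. They also treated componentwise perturbations of backward error form. Their constants are expensive to evaluate, and they closed their paper with the problem of reducing this cost.

For linear systems the corresponding problem has a satisfactory solution. Once the matrix is factored, $O(\log n)$ products and solves with the factors give its spectral condition number within a constant factor with high probability \cite{Dixon,KW}. Practical estimators work in the same way with a few solves \cite[Chapter 15]{Higham}. For the condition numbers of the factors themselves, the standard tools give much less. The power method needs $O(n^3)$ operations per step with conventional matrix multiplication. Random rank-one probes \cite{BK} are cheap, but they estimate a Frobenius norm, which may exceed the required spectral norm by a factor of order $n$. The scaled upper bounds are also cheap, but their closeness is supported mainly by experiments.

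In this paper, we determine what the approach through products and solves can achieve for $R$, and we give upper and lower bounds for $L$ and $U$. A \emph{query} is the product of a vector with a triangular factor, its inverse, or the transpose of either. It costs $O(n^2)$ operations. An estimator of $\kappa$ has \emph{ratio} $\rho$ if, on each input, its output satisfies
\[
\kappa\le\widehat\kappa\le\rho\kappa
\]
with probability at least $2/3$. Arithmetic is exact, and drawing a standard normal number counts as one operation. The results are as follows.
\begin{enumerate}
\item For $1\le\rho\le n^{1/4}$, the number $\kappa_R$ can be estimated with ratio $O(\rho)$ from $O((\sqrt n/\rho^2+\log n)\log n)$ queries (Theorem \ref{thm:qr}).
\item An estimator of $\kappa_R$, $\kappa_L$, or $\kappa_U$ with ratio $\rho$ that sees the factors only through $q\ge1$ queries must have $q\ge c\sqrt n/(\rho^2\log^3n)$. This holds for adaptive randomized estimators, and even for pivoted factors (Theorem \ref{thm:lower}). Hence the first result is optimal in the query model up to logarithmic factors.
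\item For $1\le s\le n$, the numbers $\kappa_L$, $\kappa_U$, and $\kappa_H$ can be estimated with ratio $O((n/s)^{1/4})$ in $O(sn^2\log n)$ operations (Theorem \ref{thm:lu}). This algorithm reads the entries of one factor, and we do not claim that it is optimal.
\item Estimating the componentwise LU constants of \cite{LW} for general factors, with any ratio and by any algorithm, is at least as hard as triangle detection (Theorem \ref{thm:comp}).
\end{enumerate}

Section 2 collects notation and probabilistic tools. Sections 3 and 4 treat the LU and QR factorizations, respectively. Section 5 contains the lower bound on the number of queries, and Section 6 lists the questions that remain.

\section{NOTATION AND PRELIMINARIES}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $|X|=(|x_{ij}|)$. The letters $C$ and $c$ denote positive absolute constants whose values may change. Let $e_k$ be the $k$th coordinate vector and let
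\[
P_k=\diag(I_k,0_{n-k}),\qquad 0\le k\le n.
\]
For an orthogonal projector $P$, put $P^\perp=I-P$. The upper triangular part of $X$ is $\ut(X)$, its strictly lower triangular part is $\slt(X)$, and $\up(X)$ is $\ut(X)$ with the diagonal halved.

The constants in \eqref{lwlu} and \eqref{lwqr} are the norms, induced by the Frobenius norm, of the following linear maps on $\R^{n\times n}$:
\begin{equation}\label{maps}
\begin{aligned}
\kappa_L&:\ X\mapsto L\slt(L^{-1}XU^{-1}),\qquad&
\kappa_U&:\ X\mapsto \ut(L^{-1}XU^{-1})U,\\
\kappa_R&:\ X\mapsto \up(XR^{-1}+R^{-T}X^T)R,\qquad&
\kappa_H&:\ X\mapsto \up(R^{-T}XR^{-1})R.
\end{aligned}
\end{equation}
In the notation of \cite{LW}, $\kappa_L=\|Y_L\|_2$, $\kappa_U=\|Y_U\|_2$, $\kappa_R=\|G_R\|_2$, and $\kappa_H=\|H_R\|_2$.

A vector or matrix is called \emph{Gaussian} if its entries are independent standard normal variables. For Gaussian $G\in\R^{k\times l}$ and $z\in\R^k$, we have
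\begin{equation}\label{gauss}
\Pb\bigl(\|G\|>\sqrt k+\sqrt l+u\bigr)\le e^{-u^2/2},\qquad
\Pb\bigl(\tfrac12\sqrt k\le\|z\|\le2\sqrt k\bigr)\ge1-2e^{-k/4};
\end{equation}
see \cite{DS} for the first bound, while the second is the usual chi-square tail bound. A \emph{sketch with $s$ rows} is a Gaussian matrix with $s$ rows divided by $\sqrt s$. By \eqref{gauss}, it changes the length of a fixed vector by a factor between $1/2$ and $2$, except with probability $2e^{-s/4}$.

The inequality of Carbery and Wright \cite{CW} states, for a nonzero real polynomial $p$ of degree at most two in a Gaussian vector, that
\begin{equation}\label{cw}
\Pb\bigl(|p|\le\epsilon(\E p^2)^{1/2}\bigr)\le C\epsilon^{1/2},\qquad\epsilon>0.
\end{equation}
Both of our algorithms rest on the following consequence.

\begin{lemma}\label{lem:prod}
Let $p_0,\dots,p_T$ be random vectors adapted to a filtration $(\mathcal F_t)$, and suppose that $\sigma_t^2=\E(\|p_t\|^2\mid\mathcal F_{t-1})$ is positive and finite.
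\begin{enumerate}
\item[\rm(i)] With probability at least $1-4^{-T-1}$, we have $\prod_t\|p_t\|\le2^{T+1}\prod_t\sigma_t$.
\item[\rm(ii)] Suppose that each $p_t$, conditionally on $\mathcal F_{t-1}$, is a scalar polynomial of degree at most two in a Gaussian vector. Then with probability at least $1-2^{-T-1}$, we have $\prod_t|p_t|\ge c_0^{T+1}\prod_t\sigma_t$, where $0<c_0<1$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
The product of the numbers $\|p_t\|^2/\sigma_t^2$ has mean one, so (i) is Markov's inequality. In (ii), \eqref{cw} gives $\E((|p_t|/\sigma_t)^{-1/4}\mid\mathcal F_{t-1})\le K$ for an absolute $K\ge1$. Apply Markov's inequality to the product of these negative powers and take $c_0=(2K)^{-4}$.
\end{proof}

The remaining facts are used only in Section 5. A variable $\xi$ is \emph{$\nu$-subgaussian} if $\E e^{u\xi}\le e^{\nu u^2/2}$ for all real $u$. Then $\E\xi^2\le\nu$ and $\Pb(|\xi|>u)\le2e^{-u^2/(2\nu)}$. Let $v$ have density proportional to $e^{\phi}$ on the unit sphere of $\R^b$, with $\phi$ smooth and even. The Bakry--\'Emery criterion and Herbst's argument \cite[Sections 5.4 and 5.7]{BGL} give
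\begin{equation}\label{be}
\phi''\le b-2-\nu^{-1}\text{ on all unit-speed great circles}
\ \Longrightarrow\ z^Tv\text{ is $\nu\|z\|^2$-subgaussian for all }z.
\end{equation}
Next, let $\mu_0$ be the law of a Gaussian vector $z$, and let $\mu$ be the law of $z+\theta$ for an independent random shift $\theta$. If $\theta'$ is an independent copy of $\theta$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{kl}
\mathrm{KL}(\mu\,\|\,\mu_0)\le\tfrac12\E\|\theta\|^2,\qquad
\mathrm{KL}(\mu\,\|\,\mu_0)\le\E e^{\theta^T\theta'}-1.
\end{equation}
The first bound follows from convexity. The right side of the second is the chi-square divergence (see, e.g., \cite{IS}). We also use the chain rule for $\mathrm{KL}$, and Pinsker's inequality, which bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

\section{CONDITION ESTIMATION FOR THE LU FACTORIZATION}
After transposing input and output where necessary, three of the maps in \eqref{maps} have the form
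\[
\mathcal L(X)=F_1\low(F_2XF_3),
\]
where $\low$ keeps the strictly lower triangular part and $\vartheta$ times the diagonal. The data $(F_1,F_2,F_3,\vartheta)$ are
\[
(L,L^{-1},U^{-1},0),\qquad(U^T,U^{-T},L^{-T},1),\qquad(R^T,R^{-T},R^{-1},\tfrac12)
\]
for $\kappa_L$, $\kappa_U$, and $\kappa_H$, respectively. In each case the entries of $F_1$ are available, while $F_2$ and $F_3$ are applied by triangular solves. The adjoint is $\mathcal L^*(Z)=F_2^T\low(F_1^TZ)F_3^T$. Let $\kappa>0$ be the norm of $\mathcal L$.

We run the power method for $\mathcal L^*\mathcal L$, compressing each iterate to rank $s$ without bias. Let $x,y\in\R^n$ and $G_0,G_1,\ldots\in\R^{n\times s}$ be independent and Gaussian, where $1\le s\le n$, and set
\begin{equation}\label{iter}
X_0=xy^T,\qquad X_{t+1}=\frac1s\bigl[\mathcal L^*\mathcal L(X_t)\,G_t\bigr]G_t^T .
\end{equation}

One step costs $O(sn^2)$ operations. To see this, keep $X_t$ as a product of two factors with at most $s$ columns. Then $O(s)$ solves give $F_2X_tF_3=V_1V_2^T$ in the same form. Column $j$ of $Z=\mathcal L(X_t)$ is
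\[
Ze_j=\Bigl(\vartheta F_1e_je_j^TV_1+\sum_{i>j}F_1e_ie_i^TV_1\Bigr)V_2^Te_j .
\]
The matrix in parentheses has at most $ns$ entries and is updated in $O(ns)$ operations as $j$ decreases. Next put $H=F_3^TG_t$. Row $i$ of $\low(F_1^TZ)H$ is
\[
(F_1e_i)^T\Bigl(\vartheta Ze_ie_i^TH+\sum_{j<i}Ze_je_j^TH\Bigr),
\]
which is again a running sum. Multiplication by $F_2^T$ gives the bracket in \eqref{iter}.

When $s$ is small, the compression error is much larger than the matrix being compressed, and we do not expect the iterates to converge. Their rate of growth is nevertheless informative. Let $X_*$ be an eigenvector of $\mathcal L^*\mathcal L$ for $\kappa^2$ with $\|X_*\|_F=1$, and put $p_t=\langle X_t,X_*\rangle$. Then $\E p_0^2=1$. Conditionally on the past, $p_{t+1}$ is quadratic in $G_t$ and has mean $\kappa^2p_t$. Hence its root mean square is at least $\kappa^2|p_t|$, which is almost surely positive. Lemma \ref{lem:prod}(ii) yields, after cancelling $|p_0|,\dots,|p_{T-1}|$,
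\begin{equation}\label{grow1}
\|X_T\|_F\ge|p_T|\ge c_0^{T+1}\kappa^{2T}.
\end{equation}
In the other direction, $\E\|X_0\|_F^2=n^2$ and $\E(G_tG_t^T)^2=s(s+n+1)I$. Thus the conditional mean of $\|X_{t+1}\|_F^2$ is at most $(3n/s)\kappa^4\|X_t\|_F^2$, and Lemma \ref{lem:prod}(i) yields
\begin{equation}\label{grow2}
\|X_T\|_F\le2^{T+1}n\,(3n/s)^{T/2}\kappa^{2T}.
\end{equation}
The two inequalities hold together with probability at least $1-2^{-T}$. Taking $2T$th roots proves the following theorem.

\begin{theorem}\label{thm:lu}
Let $\kappa$ be $\kappa_L$, $\kappa_U$, or $\kappa_H$, let $1\le s\le n$ be an integer, and let $T=\lceil\log_2n\rceil$. Given the triangular factors, the number $\widehat\kappa=c_0^{-1}\|X_T\|_F^{1/(2T)}$ is computed by \eqref{iter} in $O(sn^2\log n)$ operations, and with probability at least $1-1/n$,
\begin{equation}
\kappa\le\widehat\kappa\le C(n/s)^{1/4}\kappa.
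\end{equation}
\end{theorem}

\begin{remark}
The choice $s=1$ gives ratio $O(n^{1/4})$ in $O(n^2\log n)$ operations, compared with ratio $O(n)$ from a Frobenius norm estimate. Random compression of the iterates of a power method is the idea of Lim and Weare \cite{LimWeare}, and power methods with small errors were analysed by Hardt and Price \cite{HP}. The argument above needs no smallness of the error.
\end{remark}

We turn to perturbations with $|\Delta A|\le\varepsilon|L||U|$, the form of the backward error of Gaussian elimination. Put $\Pi_j=LP_j^\perp L^{-1}$. Column $j$ of $L\slt(L^{-1}XU^{-1})$ is $\Pi_jXU^{-1}e_j$. Therefore the largest first-order changes of the individual entries of $L$ and $U$ are the entries of $\varepsilon K_L$ and $\varepsilon K_U$, where
\begin{equation}\label{K}
K_Le_j=|\Pi_j|\,|L||U|\,|U^{-1}e_j|,\qquad
e_j^TK_U=|e_j^TL^{-1}|\,|L||U|\,|U^{-1}P_{j-1}^\perp U|.
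\end{equation}
The constants in \cite[(3.41), (3.42), (3.44), (3.45)]{LW} are $\|K_L\|_\bullet$ and $\|K_U\|_\bullet$, where $\|\cdot\|_\bullet$ is the Frobenius norm, the largest modulus of an entry, or the sum of the moduli. They can be computed exactly in $O(n^3)$ operations, since the projectors in \eqref{K} change by rank-one updates. We now encode a graph in them.

Let $W=[w_1,\dots,w_N]$ be the adjacency matrix of a simple graph, and let $n=6N+1$. List the indices as three groups $\mathcal A,\mathcal B,\mathcal C$ of size $N$, then triples $j^-,j^0,j^+$ for $j=1,\dots,N$, and finally $n$. Let $L$ and $U$ have unit diagonals, with all other entries zero except for
\[
L(\mathcal B,\mathcal A)=I,\quad L(j^\pm,\mathcal B)=w_j^T,\quad L(n,j^\pm)=\pm1,\qquad
U(\mathcal A,\mathcal C)=W,\quad U(\mathcal C,j^0)=w_j .
\]
The vector $U^{-1}e_{j^0}$ equals $Ww_j$ on $\mathcal A$, $-w_j$ on $\mathcal C$, and $1$ at $j^0$, and is zero elsewhere. Hence $|U||U^{-1}e_{j^0}|$ equals $2Ww_j$ on $\mathcal A$ and vanishes outside $\mathcal A\cup\mathcal C\cup\{j^0\}$.

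Row $l^\pm$ of $L^{-1}$ equals $w_l^T$ on $\mathcal A$, $-w_l^T$ on $\mathcal B$, and $1$ at $l^\pm$, and is zero elsewhere. In
\[
e_n^T\Pi_{j^0}=e_n^T+e_{j^-}^TL^{-1}-\sum_{l<j}(e_{l^+}-e_{l^-})^TL^{-1},
\]
the completed pairs cancel on $\mathcal A\cup\mathcal B$. It follows that $|e_n^T\Pi_{j^0}||L|$ equals $2w_j^T$ on $\mathcal A$ and vanishes on $\mathcal C\cup\{j^0\}$. Consequently,
\begin{equation}\label{tri}
K_L(n,j^0)=4w_j^TWw_j=4(W^3)_{jj},
\end{equation}
which is nonzero exactly when vertex $j$ lies in a triangle.

\begin{theorem}\label{thm:comp}
Let $\rho(n)\ge1$ be any given function. Suppose that an algorithm estimates $\|K_L\|_\bullet$, or $\|K_U\|_\bullet$, with ratio $\rho(n)$ in $f(n)$ operations for all LU factors of order $n$. Then one can decide, with error probability at most $1/3$, whether a graph on $N$ vertices contains a triangle in $f(6N+1)+O(N^2)$ operations.
\end{theorem}
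\begin{proof}
In the construction above, the entries of $\Pi_j$, $|L||U|$, and $U^{-1}$ have modulus at most $n$. So those of $K_L$ are at most $n^5$. Put $M=2\rho(n)n^7$, and let $D$ be diagonal with entry $M$ at $n$, entry $1/M$ at each $j^0$, and ones elsewhere. Replacing $(L,U)$ by $(DLD^{-1},DUD^{-1})$ replaces $K_L$ by $DK_LD^{-1}$. The entries \eqref{tri} are multiplied by $M^2$, and all others by at most $M$. Thus $\|K_L\|_\bullet\ge M^2$ if there is a triangle, and $\|K_L\|_\bullet\le n^7M=M^2/(2\rho(n))$ otherwise. The estimate separates the two cases.

For $K_U$, use the pair $(U^T,L^T)$ formed from these scaled factors. By \eqref{K}, the transpose of its matrix $K_U$ is given by the formula for $K_L$ with $\Pi_{j-1}$ in place of $\Pi_j$. This does not alter \eqref{tri}, because $L(n,j^0)=0$, and the rest of the argument is the same.
\end{proof}

\begin{remark}
The fastest known methods for triangle detection in dense graphs use matrix multiplication. A combinatorial method with cost $O(N^{3-\epsilon})$ would give a combinatorial method for Boolean matrix multiplication with exponent below three \cite{VW}. By contrast, componentwise condition numbers of linear systems are routinely estimated in $O(n^2)$ operations \cite[Chapter 15]{Higham}. Demmel, Diament, and Malajovich \cite{DDM} showed that guaranteed condition estimation for linear systems is as hard as testing whether a matrix product is zero. That test is easy for randomized algorithms, while no such shortcut is known for triangle detection.
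\end{remark}

\section{CONDITION ESTIMATION FOR THE QR FACTORIZATION}
We first reduce $\kappa_R$ to norms of $n\times n$ matrices. Put
\begin{equation}\label{ab}
a_k=\|R^{-1}P_k\|,\quad d_k=\|P_k^\perp R\|,\quad
\alpha=\max_{0\le k<n}\|R^{-1}P_k^\perp R\|,\quad\beta=\max_{1\le k<n}a_kd_k .
\end{equation}
The map that defines $\kappa_R$ is $\mathcal G_1+\mathcal G_2$, where $\mathcal G_1(X)=\ut(XR^{-1})R$ and $\mathcal G_2(X)=\slt(XR^{-1})^TR$. If $x_j^T$ is row $j$ of $X$, then
\begin{equation}\label{rows}
e_{k+1}^T\mathcal G_1(X)=x_{k+1}^TR^{-1}P_k^\perp R,\qquad
\mathcal G_2(X)^Te_k=R^TP_k^\perp XR^{-1}e_k .
\end{equation}
In particular, $\mathcal G_1$ has norm $\alpha$. For $X=e_{k+1}x^T$, row $k+1$ of $\mathcal G_2(X)$ vanishes, so $\kappa_R\ge\alpha$. For $X=vx^T$ with $v=P_k^\perp v$, the first $k$ rows of $\mathcal G_1(X)$ vanish and $P_k\mathcal G_2(X)=(P_kR^{-T}x)(v^TR)$. So $\kappa_R\ge\beta$.

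To bound $\mathcal G_2$, we adapt the proof of the weighted Hardy inequality \cite{Muck}. Write $a_k^{-1/2}=\frac12\int_{a_k}^\infty u^{-3/2}du$. The indices $k\le l$ with $a_k\le u$ form an initial segment, and the corresponding columns of $R^{-1}$ form a matrix of norm at most $\min\{u,a_l\}$. Hence
\[
\bigl\|R^{-1}P_l\diag(a_k^{-1/2})\bigr\|\le\frac12\int_0^\infty u^{-3/2}\min\{u,a_l\}\,du=2a_l^{1/2}.
\]
The same argument applies to $R^T$ with its columns reversed. So, for all vectors $x$ and $z$,
\[
\sum_{k\le l}\frac{(x^TR^{-1}e_k)^2}{a_k}\le4a_l\|x\|^2,\qquad
\|R^TP_k^\perp z\|^2\le4d_k\sum_{j>k}d_{j-1}z_j^2 .
\]
Using these bounds in \eqref{rows}, together with $d_k\le\beta/a_k$, gives
\[
\|\mathcal G_2(X)\|_F^2\le4\beta\sum_{j\ge2}d_{j-1}\sum_{k<j}\frac{(x_j^TR^{-1}e_k)^2}{a_k}
\le16\beta\sum_{j\ge2}d_{j-1}a_{j-1}\|x_j\|^2\le16\beta^2\|X\|_F^2 .
\]
We have shown that
\begin{equation}\label{equiv}
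\max\{\alpha,\beta\}\le\kappa_R\le\alpha+4\beta .
\end{equation}

There are about $3n$ spectral norms in \eqref{ab}, too many to estimate one by one. The next lemma estimates such a family all at once.

\begin{lemma}\label{lem:all}
Let $F_1,F_2\in\R^{n\times n}$, let $Z_k=F_1P_kF_2$, and let $p\ge1$ be an integer. From $O((\sqrt n/p+\log n)\log n)$ products of vectors with $F_1,F_2,F_1^T,F_2^T$, and $O(n^2)$ further operations per product, one can compute $z_0,\dots,z_n$ such that, with probability at least $1-1/(3n)$,
\begin{equation}\label{allk}
\|Z_k\|\le z_k\le C\sqrt p\,\max_{j\le k}\|Z_j\|\qquad\text{for all }k.
\end{equation}
\end{lemma}
\begin{proof}
Let $b=\lceil\sqrt n\,\rceil$ and $k'=b\lfloor k/b\rfloor$. It is enough to estimate every $\|Z_{k'}\|$ and every $\|Z_k-Z_{k'}\|$ from above, within a factor $C\sqrt p$. The sum of the two estimates then satisfies \eqref{allk}.

\emph{The differences.} Let $S_1,S_2$ be independent sketches with $s=\lceil b/p+C\log n\rceil$ rows. Fix $M=Z_k-Z_{k'}$, which has rank less than $b$. Apply \eqref{gauss} to a top right singular vector of $M$ and to its row space. This gives
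\[
\tfrac12\|M\|\le\|MS_2^T\|\le(2+\sqrt{b/s})\|M\|.
\]
Since $MS_2^T$ has rank at most $s$, multiplication by $S_1$ changes its norm by a factor between $1/2$ and $3$. Therefore, except with probability $Ce^{-s/4}$,
\[
\tfrac14\|M\|\le\|S_1MS_2^T\|\le9\sqrt p\,\|M\|.
\]
We form $S_1F_1$ and $F_2S_2^T$ once, using $2s$ products. All the $s\times s$ matrices $S_1MS_2^T$ then follow by rank-one updates. The norm of each is found within a factor two in $O(s^3)$ operations, as the largest modulus of an entry of its bidiagonal form. The total $O(ns^3)$ is $O(sn^2)$.

\emph{The matrices $Z_b,Z_{2b},\dots$.} Divide these into at most $\lceil b/p\rceil$ groups of at most $p$ matrices each. Every group will share a single power iteration. Put
\[
M_i=\begin{bmatrix}0&Z_{ib}\\Z_{ib}^T&0\end{bmatrix}=\widehat F_1\diag(P_{ib},P_{ib})\widehat F_2,\qquad
\widehat F_1=\begin{bmatrix}F_1&0\\0&F_2^T\end{bmatrix},\quad
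\widehat F_2=\begin{bmatrix}0&F_2\\F_1^T&0\end{bmatrix}.
\]
Let $T=\lceil C\log n\rceil$. At step $t$ draw a new sketch $S^{(t)}$ with $T$ rows, common to all groups. For one group, start from a Gaussian $y_0\in\R^{2n}$ and compute
\begin{equation}\label{shared}
\nu_{it}=2\|S^{(t)}M_iy_t\|,\qquad
y_{t+1}=\sum_{i\text{ in the group}}\xi_{it}\frac{M_iy_t}{\nu_{it}},\qquad
\mu_i=\max_{t<T}\frac{\nu_{it}}{\|y_t\|},
\end{equation}
with independent standard normal $\xi_{it}$. Almost surely, $\nu_{i0}=0$ only if $M_i=0$. Such indices receive the estimate zero and are discarded.

A linear combination of the $M_i$ is a diagonal matrix placed between $\widehat F_1$ and $\widehat F_2$. So a step needs four products per group, and $2T$ products to form $S^{(t)}\widehat F_1$. The other work is $O(nT)$ per index $i$. This is within the stated cost.

By \eqref{gauss}, we may assume that $\|M_iy_t\|\le\nu_{it}\le4\|M_iy_t\|$ for all $i$ and $t$. Then $\mu_i\le4\|M_i\|$, and the conditional mean of $\|y_{t+1}\|^2$, given the past and $S^{(t)}$, is at most $p$. Lemma \ref{lem:prod}(i) gives
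\begin{equation}\label{up1}
\prod_{t=0}^T\|y_t\|\le2^{T+1}\sqrt{2n}\,p^{T/2}.
\end{equation}
Fix $i$ in the group, and let $w$ be a unit eigenvector of $M_i$ for $\lambda=\|M_i\|=\|Z_{ib}\|$. Under the same conditioning, $w^Ty_{t+1}$ is a centred normal variable. The term with index $i$ alone shows that its standard deviation is at least $\lambda|w^Ty_t|/\nu_{it}$. Lemma \ref{lem:prod}(ii) now gives
\[
\|y_T\|\ge|w^Ty_T|\ge c_0^{T+1}\prod_{t<T}\frac{\lambda}{\nu_{it}}
\ge c_0^{T+1}\Bigl(\frac\lambda{\mu_i}\Bigr)^T\prod_{t<T}\|y_t\|^{-1}.
\]
Comparison with \eqref{up1} yields $\lambda\le C\sqrt p\,\mu_i$. So $C\sqrt p\,\mu_i$ is the required estimate.

We have used $O(nT)$ events, each failing with probability at most $Ce^{-s/4}$ or $Ce^{-T/4}$. For large enough constants in $s$ and $T$, the total is at most $1/(3n)$.
\end{proof}

Reversing the indices gives the same lemma for $F_1P_k^\perp F_2$, with the maximum in \eqref{allk} taken over $j\ge k$. We apply it to the three families
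\[
R^{-1}P_k^\perp R,\qquad R^{-1}P_kR^{-T},\qquad R^TP_k^\perp R,
\]
and call the results $z_k$, $z_k'$, and $z_k''$. The norms in the last two families are $a_k^2$ and $d_k^2$, which are monotone in $k$. Hence $a_k^2\le z_k'\le C\sqrt p\,a_k^2$ and $d_k^2\le z_k''\le C\sqrt p\,d_k^2$. By \eqref{equiv}, the number
\begin{equation}\label{est}
\widehat\kappa_R=\max_kz_k+4\max_k\sqrt{z_k'z_k''}
\end{equation}
lies between $\kappa_R$ and $5C\sqrt p\,\kappa_R$. With $p=\lceil\rho^2\rceil$, this proves the main upper bound.

\begin{theorem}\label{thm:qr}
Let $R$ be as in {\rm(1.2)} and let $1\le\rho\le n^{1/4}$. The estimate \eqref{est} accesses $R$ only through
\[
O\bigl((\sqrt n/\rho^2+\log n)\log n\bigr)
\]
queries, and uses $O(n^2)$ further operations per query. With probability at least $1-1/n$,
\begin{equation}
\kappa_R\le\widehat\kappa_R\le C\rho\,\kappa_R .
\end{equation}
In particular, a constant ratio is obtained in $O(n^{5/2}\log n)$ operations, and ratio $O(n^{1/4})$ in $O(n^2\log^2n)$ operations.
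\end{theorem}

\begin{remark}
The estimates in Theorems \ref{thm:lu} and \ref{thm:qr} are upper estimates. They can therefore replace the exact constants in both the hypotheses and the conclusions of \eqref{lwlu} and \eqref{lwqr}. Each resulting statement holds, for all $\Delta A$ at once, with probability at least $1-2/n$.
\end{remark}

\begin{remark}
If $R$ is partitioned after row and column $k$, the quantities in \eqref{ab} are $\|R_{11}^{-1}\|$, $\|R_{22}\|$, and $(1+\|R_{11}^{-1}R_{12}\|^2)^{1/2}$. These blocks are familiar from strong rank-revealing factorizations \cite{GE}. Incremental condition estimation \cite{Bischof} follows the first quantity for all $k$ in $O(n^2)$ operations, without a guarantee such as \eqref{allk}. The two-sided sketch in the first half of the proof of Lemma \ref{lem:all} is a standard device (see, e.g., \cite{AN}).
\end{remark}

\section{A LOWER BOUND FOR BOTH FACTORIZATIONS}
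The proof of Lemma \ref{lem:all} suggests where the difficulty lies. If there are $\sqrt n$ blocks of dimension $\sqrt n$, a small sketch cannot resolve a block, and a few power iterations cannot concentrate on every block. We show that no adaptive combination of queries does better.

Let $b\ge2$ and $\tau\ge1$. Divide the coordinates of $\R^{b^2}$ into $b$ consecutive blocks of size $b$, and let $E_i$ be the orthogonal projector onto block $i$. Let $\Gamma\in\R^{2b\times b^2}$ and $h\in\R^{2b}$ be Gaussian. We consider the laws
\begin{equation}\label{laws}
\Pb_0:\ B=\Gamma,\qquad\qquad\Pb_i:\ B=\Gamma+\sqrt\tau\,hv^T\quad(1\le i\le b),
\end{equation}
where $v$ is uniform on the unit sphere of block $i$, and $\Gamma,h,v$ are independent. A \emph{round} consists of one product $Bx$ followed by one product $B^Tg$, with adaptively chosen vectors.

\begin{lemma}\label{lem:hide}
There is an absolute $c_1>0$ with the following property. If $q\ge1$ and
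\begin{equation}\label{budget}
q\tau^2\log^2b\le c_1b,
\end{equation}
then every randomized test that sees $B$ only through $q$ rounds satisfies
\[
\frac1b\sum_{i=1}^b\bigl|\Pb_i(\mathrm{accept})-\Pb_0(\mathrm{accept})\bigr|\le\frac1{10}.
\]
\end{lemma}
\begin{proof}
We first choose a small absolute $\epsilon>0$, and then choose $c_1$ small in terms of $\epsilon$. Thus \eqref{budget} makes $b$, $b/q$, and $b/\tau^2$ as large as we need. Put $\eta=\epsilon/\tau^2$.

By conditioning on its random choices, we may assume that the test is deterministic. We may also assume that its vectors $x_1,\dots,x_q$ are orthonormal, and likewise $g_1,\dots,g_q$. At a given moment, let $\Psi$ and $\Phi$ be the orthogonal projectors onto the spans of the $x_u$ and the $g_u$ already answered. The history determines
\[
\Phi B\qquad\text{and}\qquad W=\Phi^\perp B\Psi.
\]
The new part of the next answer is $\Phi^\perp Bx$ or $\Psi^\perp B^Tg$. It consists of orthonormal linear functionals of $B$ that are orthogonal to all earlier ones. So under $\Pb_0$, given the history, it is a standard normal vector in the range of $\Phi^\perp$ or $\Psi^\perp$. Under $\Pb_i$, given also $h$ and $v$, it is such a vector plus the shift
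\begin{equation}\label{shift}
\theta=\sqrt\tau\,(v^Tx)\Phi^\perp h\qquad\text{or}\qquad\theta=\sqrt\tau\,(h^Tg)\Psi^\perp v,
\end{equation}
respectively.

Fix $i$. Call a history \emph{good} if
\begin{equation}\label{good}
\sum_u\|E_ix_u\|^2\le\eta,\qquad\|W\|\le2\sqrt b,\qquad\|\Phi BE_i\|^2\le\Bigl(1+\frac1{2\tau}\Bigr)b .
\end{equation}
The sum runs over the $x_u$ chosen so far, including one that is about to be answered. We stop the test at the first history that is not good. On a good history,
\begin{equation}\label{small}
\|\Psi E_i\|^2\le\eta,\qquad\|WE_i\|^2=\|W\Psi E_i\|^2\le4b\eta .
\end{equation}

\emph{Step 1: stopping is unlikely under $\Pb_0$.} Consider a complete run without stopping. Since $\sum_i\sum_u\|E_ix_u\|^2=q$, the first condition in \eqref{good} fails for at most $q/\eta$ values of $i$.

We can generate the new parts of the two answers in round $u$ as $\Phi^\perp y_u$ and $\Psi^\perp z_u$, using the current projectors and independent Gaussian vectors $y_u\in\R^{2b}$, $z_u\in\R^{b^2}$. Let $X,G,Y,Z$ have columns $x_u,g_u,y_u,z_u$. At all times $Wx_u=\Phi^\perp y_u$ for the answered $x_u$, so $\|W\|\le\|Y\|$.

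For $u\le t$ we have $g_t^TBx_u=g_t^Ty_u$, and therefore
\[
B^Tg_t=z_t+\sum_{u\le t}x_u\bigl(y_u^Tg_t-x_u^Tz_t\bigr).
\]
Define $\Xi\in\R^{q\times q}$ by $\Xi_{ut}=x_u^Tz_t$ for $u\le t$ and $\Xi_{ut}=y_u^Tg_t$ for $u>t$. Its entries are coordinates of a newly drawn Gaussian vector along orthonormal directions that are already determined. Hence $\Xi$ is Gaussian. The last display becomes
\[
B^TG=Z+X(Y^TG-\Xi).
\]
Apply \eqref{gauss} with $u=4$ to $Y$, $E_iZ$, and $\Xi$. Except with probability $3e^{-8}$, we get $\|Y\|\le2\sqrt b$ and, if the first condition in \eqref{good} holds throughout,
\[
\|\Phi BE_i\|\le\|E_iB^TG\|\le\sqrt b+\sqrt q+4+\sqrt\eta\,(2\sqrt b+2\sqrt q+4)\le\Bigl(1+\frac1{5\tau}\Bigr)\sqrt b .
\]
This implies the third condition. Consequently,
\begin{equation}\label{stop}
\frac1b\sum_i\Pb_0(\text{the test is stopped for }i)\le\frac q{\eta b}+3e^{-8}.
\end{equation}

\emph{Step 2: the posterior law on a good history.} In Steps 2--4, probabilities and means refer to $\Pb_i$ conditioned on a fixed good history. The likelihood of $(h,v)$ is proportional to
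\begin{equation}\label{like}
\exp\Bigl(\sqrt\tau\,h^T(\Phi B+W)v-\frac\tau2\|\Phi h\|^2-\frac{\psi(v)}2\|\Phi^\perp h\|^2\Bigr),\qquad\psi(v)=\tau\|\Psi v\|^2 .
\end{equation}
Thus, given $v$,
\begin{equation}\label{hpost}
\Phi^\perp h\ \text{ is normal with mean }\ \frac{\sqrt\tau\,Wv}{1+\psi(v)}\ \text{ and covariance }\ \frac{\Phi^\perp}{1+\psi(v)} .
\end{equation}
Integrating out $h$ shows that $v$ has density proportional to $e^\phi$ on its sphere, where
\[
\phi(v)=\frac{\tau\|\Phi Bv\|^2}{2(1+\tau)}+\frac{\tau\|Wv\|^2}{2(1+\psi(v))}-\frac{\operatorname{rank}\Phi^\perp}2\log(1+\psi(v)).
\]

A positive semidefinite quadratic form that is bounded by $K$ on the sphere has first and second derivatives bounded by $2K$ along unit-speed great circles. By \eqref{good}, the second derivative of the first term of $\phi$ is therefore at most
\[
\frac\tau{1+\tau}\Bigl(1+\frac1{2\tau}\Bigr)b\le b-\frac b{4\tau}.
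\]
By \eqref{small}, the forms $\tau\|Wv\|^2$ and $\psi(v)$ are bounded by $4\epsilon b/\tau$ and $\epsilon/\tau$. Since $\operatorname{rank}\Phi^\perp\le2b$, the other two terms contribute at most $C\epsilon b/\tau$. Hence $\phi''\le b-2-b/(8\tau)$, and \eqref{be} shows that
\begin{equation}\label{subg}
z^Tv\ \text{ is $\nu\|E_iz\|^2$-subgaussian for every }z,\qquad\text{where }\nu=8\tau/b .
\end{equation}

\emph{Step 3: a product with $B$.} By \eqref{hpost} and \eqref{small},
\[
\E(\|\Phi^\perp h\|^2\mid v)\le2b+\tau\|Wv\|^2\le3b.
\]
Use the first bound in \eqref{kl}, with \eqref{shift} and \eqref{subg}. The divergence of the law of the next answer from its law under $\Pb_0$ is at most
\begin{equation}\label{right}
\tfrac12\tau\cdot3b\cdot\nu\|E_ix\|^2=12\tau^2\|E_ix\|^2 .
\end{equation}
By \eqref{good}, these bounds sum to at most $12\epsilon$ along any stopped run.

\emph{Step 4: a product with $B^T$.} Here the shift is not small, and we must use the uncertainty in its direction. Put $\gamma=h^Tg$. By \eqref{hpost}, given $v$, this is normal with variance at most one and with mean of modulus at most $\sqrt\tau|g^TWv|$. By \eqref{small} and \eqref{subg}, the variable $\sqrt\tau g^TWv$ is $32\epsilon$-subgaussian. So $\E\gamma^2\le2$ and $\Pb(|\gamma|>u)\le4e^{-u^2/8}$.

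Let $\mathcal S$ be the span of the vectors $E_ix_u$ and $E_iB^Tg_u$ belonging to answered products. It has dimension at most $2q$. Write $v=v_1+v_2$ with $v_1\in\mathcal S$ and $v_2\perp\mathcal S$. Then $\Psi v_2=0$ and $\Phi Bv_2=0$, so \eqref{like} does not involve $v_2$. Given $h$ and $v_1$, the direction of $v_2$ is therefore uniform in a space of dimension at least $b-2q$.

Take $\ell=C\log b$ with $C$ large. By the tail bound for $\gamma$, and by \eqref{subg} applied to an orthonormal basis of $\mathcal S$, the event
\begin{equation}\label{trunc}
\gamma^2\le\ell,\qquad\|v_1\|^2\le2q\nu\ell
\end{equation}
has probability at least $1-b^{-2}$. Let $\widetilde\Pb$ and $\widetilde\E$ refer to the posterior conditioned on this event. Its density relative to the posterior is at most two, and the direction of $v_2$ remains uniform.

Take two independent samples from $\widetilde\Pb$, and mark the second by primes. Then
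\[
\theta^T\theta'=\tau\gamma\gamma'\omega,\qquad\omega=v_1^T\Psi^\perp v_1'+v_2^Tv_2'.
\]
By the Cauchy--Schwarz inequality and \eqref{subg},
\[
\widetilde\E\,\theta^T\theta'=\|\widetilde\E\theta\|^2\le\tau\,\widetilde\E\gamma^2\,\max_{\|z\|=1}\widetilde\E(z^Tv)^2\le8\tau\nu=64\tau^2/b .
\]

Now fix the second sample. The first term of $\omega$ is $z^Tv$ for a vector with $\|z\|^2\le2q\nu\ell$. Under the posterior it is subgaussian with parameter $2q\nu^2\ell$, which is at most $1/b$ by \eqref{budget}. Passing to $\widetilde\Pb$ at most doubles its tail probabilities. The second term is $(2/b)$-subgaussian, by \eqref{be} with $\phi=0$. Thus
\[
\widetilde\Pb\bigl(|\omega|>u/\sqrt b\bigr)\le Ce^{-cu^2}.
\]
We also have $|\theta^T\theta'|\le\tau\ell|\omega|$, and $\tau\ell/\sqrt b\le1$ by \eqref{budget}. The inequality $e^a\le1+a+a^2e^{|a|}$ now gives
\begin{equation}\label{left}
\widetilde\E e^{\theta^T\theta'}-1\le\frac{64\tau^2}b+\frac{C\tau^2\ell^2}b\le\frac{C\tau^2\log^2b}b .
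\end{equation}
By \eqref{kl}, the law of the next answer is within total variation distance $b^{-2}$ of a law whose divergence from the law under $\Pb_0$ is bounded by \eqref{left}.

\emph{Step 5: summation.} Define an auxiliary law on stopped histories, one answer at a time. For products with $B$ use the conditional law under $\Pb_i$. For products with $B^T$ use the modified law of Step 4. Coupling the answers successively shows that the auxiliary law is within $q/b^2$ of the stopped law under $\Pb_i$. By the chain rule, \eqref{right}, and \eqref{left}, its divergence from the stopped law under $\Pb_0$ is at most $12\epsilon+Cc_1$.

Removing the stopping rule increases the total variation distance by at most the probability of stopping under $\Pb_0$. By Pinsker's inequality and \eqref{stop}, the average over $i$ of the distance between the laws of complete histories is at most
\[
\frac q{b^2}+\sqrt{\frac{12\epsilon+Cc_1}2}+\frac{q\tau^2}{\epsilon b}+3e^{-8}.
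\]
This is less than $1/10$ by the choice of $\epsilon$ and $c_1$.
\end{proof}

It remains to place $B$ inside a triangular factor. Write
\[
B=\begin{bmatrix}B_1'&\cdots&B_b'\\B_1''&\cdots&B_b''\end{bmatrix}
\]
with $b\times b$ blocks, and put
\[
N_1=[B_1',B_1',\dots,B_b',B_b'],\quad
N_2=[B_1'',-B_1'',\dots,B_b'',-B_b'']^T,\quad
N=\begin{bmatrix}0&N_1&0\\0&0&N_2\\0&0&0\end{bmatrix}.
\]
For $n\ge16$ take $b=\lfloor\sqrt n/2\rfloor$. Then $N$ has order $2b^2+2b\le n$, and we pad it with zeros to order $n$. Define
\begin{equation}\label{V}
V=I+tN,\qquad t=\frac1{10\sqrt{\log b}} .
\end{equation}
Since $N_1N_2=0$, we have $N^2=0$ and $V^{-1}=I-tN$. So a product with any of $V,V^T,V^{-1},V^{-T}$ can be simulated by one round with $B$. Moreover,
\begin{equation}\label{conj}
V^{-1}P_k^\perp V=P_k^\perp+t(P_k^\perp N-NP_k^\perp)+t^2NP_kN .
\end{equation}
The last term is supported in the $(1,3)$ block, where the other terms vanish. Completed pairs of blocks cancel in $NP_kN$. Its $(1,3)$ block is therefore $B_j'JB_j''^T$ for some $j$ and some coordinate projector $J$. For each $j$, the choice $J=I$ occurs for some $k$.

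We call LU factors \emph{pivoted} if $|l_{ij}|\le1$ for all $i,j$. We call $R$ \emph{pivoted} if $r_{kk}^2\ge\sum_{i\ge k}r_{ij}^2$ for all $j>k$. These are the inequalities produced by partial pivoting and by column pivoting.

\begin{theorem}\label{thm:lower}
Let $\kappa$ be $\kappa_R$, $\kappa_L$, or $\kappa_U$, and let $\rho\ge1$ and $q\ge1$. Suppose that a randomized estimator accesses the factors only through at most $q$ adaptive queries, and has ratio $\rho$ for $\kappa$ on all pivoted factors of order $n$. Then, whatever other computation it performs,
\begin{equation}\label{lower}
q\ge\frac{c\sqrt n}{\rho^2\log^3n}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $n\ge16$. Put $\tau=10^4\rho/t$, so that $\tau^2=10^{10}\rho^2\log b$. If \eqref{budget} fails, then \eqref{lower} follows. So suppose that \eqref{budget} holds, which also makes $b$ large.

Let $\alpha(V)=\max_k\|V^{-1}P_k^\perp V\|$. For $\kappa_U$ we use the input $(L,U)=(I,V)$, and for $\kappa_L$ the input $(V^T,I)$. The corresponding map in \eqref{maps} then acts separately on rows or on columns, and $\kappa=\alpha(V)$. For $\kappa_R$ we use
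\[
R=\diag(\delta,\delta^2,\dots,\delta^n)V,\qquad\delta=1/(144b^2).
\]
Here $\alpha=\alpha(V)$ and $\beta\le\delta\|V\|\|V^{-1}\|$ in \eqref{ab}. By \eqref{equiv}, in all three cases
\begin{equation}\label{three}
\alpha(V)\le\kappa\le\alpha(V)+4\delta\|V\|\|V^{-1}\|.
\end{equation}

Under each law in \eqref{laws}, the following statements hold together with probability at least $0.99$, by \eqref{gauss}, \eqref{be}, and the normal tail bound.
\begin{itemize}
\item All $2b$ square blocks of $\Gamma$ have norm at most $3\sqrt b$.
\item Both halves of $h$ have norm between $\sqrt b/2$ and $2\sqrt b$.
\item All entries of $\Gamma$, $h$, and $\sqrt b\,v$ have modulus at most $4\sqrt{\log b}$.
\end{itemize}
Under $\Pb_0$, the statements about $h$ and $v$ are omitted. On this event, \eqref{budget} shows that the entries of $B$ have modulus at most $5\sqrt{\log b}$. The off-diagonal entries of $V$ then have modulus at most $1/2$. So all three inputs are pivoted; for $R$, use $1/4+\sum_{l\ge1}\delta^{2l}\le1$.

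Under $\Pb_0$, this event gives $\|N\|\le\sqrt{18}\,b$ and $\|NP_kN\|\le9b$. Hence $\|V^{\pm1}\|\le6b$. Since $tb\ge1$, \eqref{conj} and \eqref{three} yield
\[
\kappa\le1+2\sqrt{18}\,tb+9t^2b+1\le20tb .
\]
Under $\Pb_i$, expanding $B_i'B_i''^T$ and using $\tau\ge10^4$ gives
\[
\kappa\ge t^2\|B_i'B_i''^T\|\ge t^2\Bigl(\frac{\tau b}4-12\sqrt\tau\,b-9b\Bigr)\ge\frac{t^2\tau b}8>20\rho tb .
\]

Run the estimator, simulating each query by one round, and accept if $\widehat\kappa>20\rho tb$. This test accepts with probability at most $1/3+0.01$ under $\Pb_0$, and at least $2/3-0.01$ under every $\Pb_i$. This contradicts Lemma \ref{lem:hide}.
\end{proof}

\begin{remark}
By Theorems \ref{thm:qr} and \ref{thm:lower}, ratio $O(\rho)$ for $\kappa_R$ has query complexity $\sqrt n/\rho^2$, up to logarithmic factors, throughout $1\le\rho\le n^{1/4}$. A constant ratio for $\|R\|\|R^{-1}\|$ needs only $O(\log n)$ queries. Spiked random matrices were used to prove lower bounds for adaptive matrix-vector algorithms by Simchowitz, El Alaoui, and Recht \cite{SER}; see also \cite{SWYZ} for this model of computation. A single spike that dominates the spectrum is found in logarithmically many products. The spike in \eqref{laws} dominates only its own block, and the other blocks conceal it.
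\end{remark}

\begin{remark}
The scaled upper bound for $\kappa_R$ in \cite{CPS} is $\sqrt{1+\zeta_D^2}\,\|D^{-1}R\|\|R^{-1}D\|$, where $D=\diag(\delta_j)$ and $\zeta_D=\max_{i<j}\delta_j/\delta_i$. A common choice of $\delta_j$ is the norm of row $j$ of $R$. One sketch gives all row norms within a factor two, and the power method then gives this bound within a constant factor. This takes $O(\log n)$ queries in total. Theorem \ref{thm:lower} therefore implies that the bound exceeds $\kappa_R$ by a factor of at least $cn^{1/4}/\log^2n$ for some pivoted $R$.
\end{remark}

\section{CONCLUDING REMARKS}
We have determined, up to logarithmic factors, the trade-off between accuracy and the number of triangular products and solves in estimating the condition number of $R$. A constant ratio can be obtained at a cost of lower order than the conventional QR factorization, but not from a few solves. For the LU factorization, the normwise condition numbers can be estimated with ratio $O(n^{1/4})$ in nearly quadratic time, while any estimate of the componentwise ones for general factors solves triangle detection.

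Three questions remain. First, our upper and lower bounds for $\kappa_L$ and $\kappa_U$ do not match, and we do not know whether $o(n)$ queries can give a constant ratio. Second, Theorem \ref{thm:lower} does not apply to algorithms that read the entries of the factors. Third, we have neither optimized the absolute constants nor analysed rounding errors, and both would be needed for a practical estimator.

\end{document}
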